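# Stability under Perturbed Coefficients Determines the Extremes of a Linear Combination of Covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** tail dependence, conditional extremes, high risk scenario, asymptotic independence, Gaussian residuals

## Abstract

Methods that optimize tail dependence compare the extremes of many neighboring linear combinations of covariates. Given that one fixed combination is large, the covariates can have essentially any limit law. We show that this freedom disappears under two conditions imposed at a single coefficient vector. The limit must be unchanged by vanishing perturbations of the coefficients, and combinations with different coefficients must not be almost perfectly tail dependent. In every dimension, the limit is then determined by the extreme value index. In the Gumbel case the residual is Gaussian and independent of the excess. A negative index gives a parabolic law. A positive index gives a Pareto and inverse gamma scale mixture of Gaussians, which is absent from the existing theory of exceedances over halfspaces. All of these laws occur. For covariates on the Gaussian scale, it follows that the tail dependence objective has the same local form as under joint normality.

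## 1 Introduction and Motivation

Air quality studies often ask which weather produces the very worst ozone days. Russell et al. (2015) transform the meteorological covariates to normal scores $X$ and search for the coefficients $\beta$ that make $\beta\cdot X$ most strongly tail dependent with ozone. During the search they treat every linear combination as approximately normal. This is a working assumption, since normal margins do not determine the joint law. It leaves open what the covariates can look like when a linear combination is extreme, and therefore what kind of function is being optimized.

For a fixed $\beta$, theory gives little guidance. The conditional extremes model of Heffernan and Tawn (2004) and Heffernan and Resnick (2007) allows an arbitrary residual distribution, and the Gaussian likelihood used to fit it is a convenience. However, coefficients returned by an optimizer are never exactly the intended ones. A limit model is useful here only if it survives small changes in $\beta$. We determine all such models when $\beta$ is isolated in the sense of tail dependence.

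The proof has two parts. First, stability under perturbation gives the limit a transitive group of affine symmetries. This is not enough, because many non-Gaussian models, such as the gamma and Wishart families, have such groups. Second, we rule those models out. In each of them, one can move through coefficient space while the local scale shrinks geometrically. We show that this path can be followed in the original distribution, at a fixed threshold, without leaving a neighborhood of $\beta$. It ends at a direction whose scale is zero, which is impossible.

The closest earlier work is the theory of high risk scenarios of Balkema and Embrechts (2007), from which we take affine normalization and the use of an infinite limit measure with symmetries. They require convergence to one law in all directions at once, and they obtain Gauss-exponential, parabolic and spherical Pareto limits. Balkema (2006) classifies the associated measures under cylinder symmetry. We assume convergence near one direction only, and we assume no symmetry. Our list also differs from theirs in the heavy-tailed case.

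Several other results are related. Das and Resnick (2011) study the consistency of conditioning on different coordinates. Balkema, Klüppelberg and Resnick (1999) show that tilted univariate laws have normal or gamma limits. Engelke and Kabluchko (2015) and Ishi and Kołodziejek (2016) characterize normal and Riesz laws by an assumed invariance. Bobbia and Stoev (2026) find optimal predictors of extremes under joint regular variation, which we do not assume. Our geometric arguments are in the spirit of the work of Vinberg (1963) and Shima (1980) on homogeneous domains.

Section 2 states the results, and Section 3 develops the tools. Sections 4 and 5 treat light and heavy tails. Section 6 gives examples. One technical proof is placed in the Supplementary Materials.

## 2 Conditional Extremes and Dependence in the Tail

### 2.1 Two Conditions at a Single Direction

Let $X\in\mathbb R^d$, $d\ge2$, have a law $\pi$ that gives no mass to hyperplanes. The *direction* of the halfspace $\{\beta\cdot x\ge t\}$ is $\beta/|\beta|$. Let $H(\beta,p)$ be a halfspace with this direction and mass $p$. Tail dependence at level $p$ is measured by
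$$\chi_p(\beta,\beta')=\pi\{H(\beta,p)\cap H(\beta',p)\}/p .$$

Write $x=(u,v)\in\mathbb R^{d-1}\times\mathbb R$ and $H_+=\{v\ge0\}$. Fix a unit vector $\beta_0$ and a probability measure $W$ on $H_+$ that is *full*, meaning not concentrated on a hyperplane. A sequence of affine bijections $A_n$ is *normalizing* if the halfspaces $H_n=A_nH_+$ satisfy $0<\pi(H_n)\to0$, their directions tend to $\beta_0$, and the law of $A_n^{-1}X$ given $X\in H_n$ converges weakly to $W$.

**(S) Stability.** Every sequence of halfspaces with $0<\pi(H_n)\to0$ and directions tending to $\beta_0$ has the form $A_nH_+$ for a normalizing sequence.

**(I) Isolation.** There is $\chi_0<1$ with the following property. If $\beta_n,\beta_n'$ are unit vectors, $\beta_n\to\beta_0$, $p_n\to0$ and $\chi_{p_n}(\beta_n,\beta_n')\ge\chi_0$, then $\beta_n'\to\beta_0$.

Condition (I) holds whenever distinct directions are asymptotically independent, uniformly on compact sets of pairs.

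Let $(U,V)$ have law $W$. We call $V$ the excess and $U$ the residual. By the univariate theorem of Balkema and de Haan (1974) and Pickands (1975), we may rescale $v$ so that, for some index $\tau\in\mathbb R$,
$$P(V\ge v_s)=s\quad(0<s\le1),\qquad v_s=(s^{-\tau}-1)/\tau. \tag{1}$$
For $\tau=0$ we read $v_s=-\log s$.

### 2.2 The Limit Laws

**Theorem 1.** *Assume (S) and (I). Then $\tau\ge-2/(d-1)$. Up to an affine change of coordinates preserving $v$, the law $W$ is as follows.*

*(a) If $\tau=0$, then $U$ is standard normal, $V$ is standard exponential, and they are independent.*

*(b) If $-2/(d-1)<\tau<0$, then $W$ has density on $H_+$ proportional to*
$$\{1+\tau(v+|u|^2/2)\}_+^{-1/\tau-(d+1)/2}.$$
*If $\tau=-2/(d-1)$, then $U$ is uniform on $\{|u|^2\le d-1\}$ and $V=(d-1-|U|^2)/2$.*

*(c) If $\tau>0$ and $\alpha=1/\tau$, then*
$$V=(R-1)/\tau,\qquad U=(R/S)\,(1,N).$$
*Here $R,S,N$ are independent, $P(R>r)=r^{-\alpha}$ for $r\ge1$, $S$ is gamma with shape $\alpha+1$, and $N$ is standard normal in $\mathbb R^{d-2}$.*

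*Each of these laws arises from some $X$ satisfying (S) and (I).*

### 2.3 The Local Form of the Objective

For a continuous response $Y$ with upper $p$-quantile $y_p$, put $\chi_p(Y,\beta)=P\{Y>y_p,\ X\in H(\beta,p)\}/p$. For a regularly varying pair with common margins, the criterion $\gamma$ of Russell et al. (2015) equals $1-\chi$. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

**Corollary 2.** *Assume (S) and (I). Suppose $\beta_0\cdot X$ is unbounded above and has moments of all orders. Then there are invertible matrices $B_p$ such that $\beta_p(\xi)=B_p(\xi,1)$, $\xi\in\mathbb R^{d-1}$, satisfies*
$$\lim_{p\to0}\chi_p(\beta_p(\xi),\beta_p(\xi'))=2\{1-\Phi(|\xi-\xi'|/2)\}.$$
*For every $Y$, each sequence $p\to0$ has a subsequence along which, for all $\xi$,*
$$\chi_p(Y,\beta_p(\xi))\to\int_{v+\xi\cdot u\ge|\xi|^2/2}k(u,v)\,e^{-v}\varphi(u)\,du\,dv,$$
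*for some measurable $k$ with $0\le k\le1$.*

The moment condition is automatic for normal scores. The first limit is the coefficient of Hüsler and Reiss (1989). Both limits have the form they would have for jointly Gaussian covariates.

## 3 Procedure for Identifying the Limit

We assume (S) and (I) through Section 5. Let $K$ be the compact group of affine bijections preserving $H_+$ and $W$.

We often use the convergence of types theorem (Billingsley, 1966). If $\nu_n$ and $g_n\nu_n$ are tight sequences with full limit points, then the affine bijections $g_n$ are relatively compact. Fix $\varepsilon>0$ such that $2\varepsilon<1-\chi_0$ and every hyperplane has $W$-mass below $1-3\varepsilon$. It follows that
$$\mathcal Q=\{g:\ \sup_B|gW(B)-W(B)|\le2\varepsilon\}$$
is compact.

### 3.1 Symmetries

**Proposition 3.** *There are a connected Lie group $G$ of affine bijections and a continuous homomorphism $c:G\to(0,\infty)$ with two properties. The orbit $GH_+$ is open in the space of halfspaces. If $A_n$ is normalizing and $h_n\to h\in G$ as affine maps, then $A_nh_n$ is normalizing and $\pi(A_nh_nH_+)/\pi(A_nH_+)\to c(h)$.*

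The proof is in the Supplementary Materials.

Fix a normalizing sequence $A_n$. Let $\rho_n$ be the law of $A_n^{-1}X$ divided by $\pi(A_nH_+)$. For $g\in G$, the restriction of $\rho_n$ to $gH_+$ converges weakly to $c(g)\,gW$. These limits define a measure $\rho$ on the union of the interiors of the halfspaces $gH_+$, and $g\rho=\rho/c(g)$.

Since the orbit is open, some one-parameter subgroup moves $H_+$ parallel to itself. It acts affinely on $v$ and changes mass exponentially. Hence (1) extends to $\rho\{v\ge v_s\}=s$ for all $s>0$. It also follows that $G_0=\ker c$ is connected and reaches the same directions as $G$.

For an affine map $g$, let $g^\sharp$ be the inverse transpose of its linear part. This is the action of $g$ on coefficient vectors. Put
$$\hat G=\{s\,g^\sharp:\ s>0,\ g\in G_0\},\qquad \Omega=\hat Ge_d,$$
where $e_d$ is the coefficient vector of $v$. Then $\Omega$ is an open connected cone. The Lie algebra $\hat{\mathfrak g}$ of $\hat G$ satisfies $\hat{\mathfrak g}\theta=\mathbb R^d$ for $\theta\in\Omega$.

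For $\theta=sg^\sharp e_d$, set $a(\theta)=s$ and $q(\theta)=\theta\cdot g(0)$. These functions are smooth and homogeneous of degree one, and they are characterized by
$$\rho\{\theta\cdot x\ge q(\theta)+a(\theta)v_s\}=s\qquad(s>0). \tag{2}$$
For $g\in G_0$ we have $a\circ g^\sharp=a$, and $q\circ g^\sharp-q$ is linear.

Finally, put $B_n=A_n^\sharp$. For each $\theta\in\Omega$, the direction of $B_n\theta$ tends to $\beta_0$. Passing to a subsequence, we therefore have
$$B_n/\|B_n\|\to\beta_0w^T,\qquad w\cdot\theta>0\ \text{ for }\theta\in\Omega. \tag{3}$$

### 3.2 Ruling Out Contraction

**Proposition 4.** *Let $\Gamma=\hat GK'$ be a Lie group of matrices, where $K'$ is a compact subgroup fixing $e_d$. Let $M\in\Gamma$ and $\theta\in\Omega$. Let $E$ be the sum of the generalized eigenspaces of $M$ for eigenvalues of modulus below one. The following cannot all hold:*

*(i) $E\ne0$ and $M\theta-\theta\in E$;*

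*(ii) $w\cdot\lim_k M^k\theta>0$;*

*(iii) $E+\{Z\theta:\ Z\in\operatorname{Lie}\Gamma,\ ZE\subset E\}=\mathbb R^d$.*

*Proof.* Suppose they hold. The limit in (ii) exists by (i). Replacing $A_n$ by $A_ng$ for a suitable $g\in G_0$, and conjugating, we may take $\theta=e_d$. Replacing $M$ by a power, we may assume
$$\|M|_E\|\le\tfrac14,\qquad \|M|_E\|\,\|M^{-1}|_{\mathbb R^d/E}\|\le\tfrac14 .$$
Let $C\subset\{w>0\}$ be a compact neighborhood of the closure of $\{M^ke_d:k\ge0\}$. By (3), the directions in $B_nC$ tend uniformly to $\beta_0$. Put $p_n=\pi(A_nH_+)$.

*Step 1: frames.* Call an affine map $A$ *good* at stage $n$ if $AH_+$ has mass $p_n$ and direction in $B_nC$, and the following holds. For every $k\in K$, the law of $(Ak)^{-1}X$ given $X\in AH_+$ is within Prokhorov distance $\epsilon_n$ of $W$. By (S), we can choose $\epsilon_n\to0$ so that $A_n$ is good and every direction in $B_nC$ has a good map. A *frame* is a positive multiple of $A^\sharp k'$, with $A$ good and $k'\in K'$.

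For each fixed large $n$, the good maps are relatively compact. Indeed, the part of the normalized law inside a large fixed ball has only full limit points as $A$ varies. Its image under $A$ is dominated by $\pi/p_n$, so convergence of types applies. Thus the frames at stage $n$ have bounded condition numbers.

We claim that frames can be moved. Given a compact $\mathcal C\subset\Gamma$ and $\delta>0$, the following holds for large $n$:

> If $\Psi$ is a frame, $N\in\mathcal C$, and $\Psi Ne_d$ has direction in $B_nC$, then $\Psi N'$ is a frame for some $N'$ with $N'e_d=Ne_d$ and $\|N'-N\|<\delta$.

Otherwise take counterexamples $\Psi_n=\bar A_n^\sharp k_n'$ and $N_n$. We may assume $k_n'N_n\to s\,h^\sharp k'$, with $s>0$, $h\in G_0$ and $k'\in K'$. Choose affine $h_n\to h$ such that $h_n^\sharp e_d$ is a positive multiple of $k_n'N_ne_d$. By Proposition 3, $\bar A_nh_n$ is normalizing, with mass asymptotic to $p_n$.

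Let $A_n'$ be a good map in the same direction. By convergence of types, $(\bar A_nh_n)^{-1}A_n'$ has a limit point in $K$. After multiplying $A_n'$ by an element of $K$, we have $\bar A_n^{-1}A_n'\to h$ along a subsequence. A multiple of $\Psi_n^{-1}(A_n')^\sharp k'$ then serves as $N'$, a contradiction.

*Step 2: steering.* Let $P$ be the stabilizer of $E$ in $\Gamma$. By (iii), the map $N\mapsto Ne_d \bmod E$ is a submersion on $P$. For subspaces $F$ near $E$ in the Grassmannian, the implicit function theorem gives a continuous choice $N(F)\in P$ with
$$N(E)=M,\qquad N(F)e_d-e_d\in F .$$
If $N\in P$ is near $M$, then $N^{-1}$ fixes $E$ and at least halves the distance of nearby subspaces to $E$. This follows because its derivative at $E$ has norm at most $\|N|_E\|\,\|N^{-1}|_{\mathbb R^d/E}\|$. Hence, for any small closed ball $\mathcal V$ around $E$ and any small enough $\delta$,
$$F\in\mathcal V,\quad \|N'-N(F)\|<\delta\quad\Longrightarrow\quad F':=(N')^{-1}F\in\mathcal V,\quad \|N'|_{F'}\|\le\tfrac12 . \tag{4}$$

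*Step 3: iteration.* We construct matrices $T_k$, starting from $T_0=I$, such that
$$B_nT_k\text{ is a frame},\qquad F_k:=T_k^{-1}E\in\mathcal V,\qquad \|T_k|_{F_k}\|\le2^{-k},\qquad \theta_k:=T_ke_d\in C.$$
Given $T_k$, put $\theta_{k+1}=T_kN(F_k)e_d$. Then
$$|\theta_{k+1}-\theta_k|\le(\|M\|+2)\,2^{-k}. \tag{5}$$
If $\theta_{k+1}\in C$, Step 1 provides $N'$ near $N(F_k)$. By (4), $T_{k+1}=T_kN'$ has the required properties.

To ensure $\theta_{k+1}\in C$, we choose the constants in order. First choose $k_0$ so that the sum of (5) over $k\ge k_0$ is less than half the distance from $\{M^ke_d\}$ to the complement of $C$. Next choose $\mathcal V$ and $\delta$ so that $\theta_k$ is within the other half of that distance from $M^ke_d$ for $k\le k_0$. Finally fix one large $n$, with $\mathcal C=N(\mathcal V)$.

The construction now continues forever. The norms $|T_ke_d|$ are bounded below, while $\|T_k|_{F_k}\|\to0$. This contradicts the bound on condition numbers. ∎

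### 3.3 Cones and Moments

The degree argument in part (b) below goes back to Kaplan and Yorke (1979).

**Lemma 5.** *Let $\mathcal B$ be an open convex set containing no line, and let $\theta\in\mathcal B$.*

*(a) The linear maps that fix $\theta$ and send $\mathcal B$ into itself form a bounded set. If $\mathcal B$ is a cone and $M\mathcal B=\mathcal B$, then $\|M^k\|\le C|M^k\theta|$ for all integers $k$.*

*(b) Suppose $\mathcal B$ is a cone in a space $\Pi$ of dimension at least two. Let $\mathfrak h$ be a matrix Lie algebra that contains the scalars, has flows preserving $\mathcal B$, and satisfies $\mathfrak h\theta=\Pi$. Then $\theta=\theta_1+\theta_2$ with nonzero $\theta_i\in\overline{\mathcal B}$, and some $Z\in\mathfrak h$ has $Z\theta_1=0$ and $Z\theta_2=-\theta_2$. The roles of $\theta_1$ and $\theta_2$ can be exchanged.*

*Proof.* (a) Consider the bounded neighborhood $(\mathcal B-\theta)\cap(\theta-\mathcal B)$ of zero. Maps of the first kind send it into itself. The map $M^k$ sends it to the corresponding set for $M^k\theta$, which has diameter $O(|M^k\theta|)$.

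(b) Choose a complement $T$ of $\theta$ and a linear map $\xi\mapsto Z_\xi\in\mathfrak h$ on $T$ with $Z_\xi\theta=\xi$. The map $Q(\xi)=Z_\xi\xi \bmod\theta$ is even. Some $\xi\ne0$ has $Q(\xi)\in\mathbb R\xi$. Otherwise $\dim T\ge2$, and $Q/|Q|$ would be an even map of the sphere homotopic to the identity, although even maps have even degree.

The plane spanned by $\theta$ and $\xi$ is invariant under $Z_\xi$. It meets $\mathcal B$ in a sector of angle less than $\pi$. The edges of the sector are eigenvectors, and their eigenvalues differ because $Z_\xi\theta=\xi$. Adding a scalar and rescaling gives $Z$. The element $-Z-I$ exchanges the roles. ∎

**Lemma 6.** *Let $\nu$ be a measure. Suppose that for every affine function $\ell$ near $\ell_0$, the function $t\mapsto\nu\{\ell\ge t\}$ is finite and continuous on $[0,\infty)$ and decays at least exponentially. Then, for affine $f$ and $k\ge1$,*
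$$\frac{d^k}{ds^k}\Big|_{s=0}\int(\ell_0+sf)_+^k\,d\nu=k!\int_{\ell_0>0}f^k\,d\nu .$$
*Moreover, these tail functions determine $\nu$ on $\{\ell_0>0\}$.*

*Proof.*  Take $s_0$ small and $|s|\le s_0/2$. On $\{\ell_0+sf>0\}$, both $\ell_0+sf$ and $s_0|f|/2$ are bounded by $\max_\pm(\ell_0\pm s_0f)_+$. This justifies differentiation under the integral. It also gives exponential moments on $\{\ell_0>0\}$, so the moments determine the measure there. ∎

We also use the Jörgens–Calabi–Pogorelov theorem. A smooth convex function on all of $\mathbb R^m$ whose Hessian determinant is a positive constant is quadratic (Pogorelov, 1972).

## 4 Light Tails

In this section $\tau\le0$, so $\rho$ is defined on all of $\mathbb R^d$.

### 4.1 Convexity

*The cone $\Omega$ is convex.* Suppose a segment joining $\theta,\theta'\in\Omega$ first leaves $\Omega$ at $\theta^*$, which is nonzero by (3). Choose $t$ so that $J=\{\theta^*\cdot x\ge t\}$ has positive mass and a null boundary. Let $\theta_k\to\theta^*$ along the part of the segment inside $\Omega$.

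For large $k$, the halfspaces $\{\theta_k\cdot x\ge t\}$ have the form $g_kH_+$ with $g_k\in G$. They lie in $\{\theta\cdot x\ge t\}\cup\{\theta'\cdot x\ge t\}$, which has finite mass. Thus $g_kW$ converges in total variation. Compactness of $\mathcal Q$ gives $g_k^{-1}J\to H_+$ along a subsequence. Since $GH_+$ is open, $J$ belongs to it, a contradiction.

*The function $a$ is concave.* For every $s>0$, the expected shortfall
$$\min_t\Big\{t+\frac1s\int(\theta\cdot x-t)_+\,d\rho\Big\}=q(\theta)+a(\theta)\,\frac1s\int_0^sv_r\,dr$$
is convex in $\theta$. The coefficient of $a$ tends to $-\infty$ as $s\to\infty$, so $a$ is concave. Taking $s=1$ shows that $F=q+a/(1-\tau)$ is convex.

Let $L=\{\eta:\Omega+\eta=\Omega\}$, a subspace invariant under $\hat G$. Being positive and concave, $a$ is constant on each fiber $\theta+L$. Apply Lemma 6 with $k=2$, $\ell_0=v$ and $f=\eta\cdot x-\partial_\eta q(e_d)$, where $\eta\in L$. Using (2), we obtain
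$$\int f^2\,dW=\partial_\eta^2q(e_d)/(1-\tau). \tag{6}$$
Since $W$ is full and $\hat G$ is transitive, the Hessian of $q$ is positive definite on $L$ at every point. Consequently
$$\mathcal K=\{\theta\cdot x-t:\ \theta\in\Omega,\ t>F(\theta)\}$$
is an open convex cone of affine functions containing no line. The group $G_0$ preserves it under the action $\ell\mapsto\ell\circ g^{-1}$.

### 4.2 The Fibers Are Gaussian

Fix $\theta\in\Omega$. Because $a$ is constant on $\theta+L$, the elements of $G_0$ that preserve this fiber act transitively on it. Let $g$ be one of them, acting on affine functions.

Its generalized eigenspace for the eigenvalue one contains the constants and a function with coefficient vector in $\theta+L$. This eigenspace therefore meets $\mathcal K$. By Lemma 5(a), the powers of $g$ grow at most polynomially in both directions, so all its eigenvalues have modulus one.

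In particular $|\det g^\sharp|_L|=1$. The Hessian of $q$ along $L$ thus has constant determinant on the fiber. Hence **$q$ is a positive definite quadratic on every fiber.**

### 4.3 The Cone Is a Halfspace

Suppose $\dim(\mathbb R^d/L)\ge2$. Write $\theta=(\xi,\eta)$, with $\eta\in L$ and $\xi$ in a complement. Let $y(\xi)$ minimize $q(\xi,\cdot)$. By Section 4.2,
$$\min_\eta\{q(\xi,\eta)-z\cdot\eta\}=q_0(\xi)-z\cdot y(\xi)-\tfrac12z^T\Sigma(\xi)z$$
for smooth functions $q_0$, $y$ and $\Sigma$.

The Hessian of the left side in $\xi$ is the Schur complement of the Hessian of $q$ at the minimizing point. This form on $\mathbb R^d/L$ is invariant under $G_0$. The stabilizer of a fiber is transitive on that fiber, and by Lemma 5(a) it acts boundedly on $\mathbb R^d/L$. The Hessian is therefore bounded in $z$. Since it is a polynomial in $z$, it is constant. Thus $y$ is affine, and by homogeneity it is linear.

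Let $\Pi$ be the graph of $y$, so that $\Pi\cap\Omega=\{dq|_L=0\}$. Elements of $\hat G$ permute the level sets of $dq|_L$. The stabilizer of $\Pi$ is therefore transitive on $\Pi\cap\Omega$, a cone containing no line. Lemma 5(b) and (3) give $\theta=\theta_1+\theta_2\in\Omega$ and $M=sg^\sharp\in\hat G$ with
$$M\theta_1=\theta_1,\qquad M\theta_2=\theta_2/2,\qquad w\cdot\theta_1>0 .$$
Conditions (i) and (ii) of Proposition 4 hold with $\Gamma=\hat G$. It remains to check (iii).

Let $\tilde M\ell=s\,\ell\circ g^{-1}$. A positive concave function is nondecreasing along rays in its domain, so $s=a(M\theta)/a(\theta)$ lies in $[\frac12,1]$. The affine functions with coefficient vectors in the span of $\theta_1,\theta_2$ form an invariant subspace. It meets $\mathcal K$, and the eigenvalues of $\tilde M$ on it are $1,\frac12,s$. By Lemma 5(a), all eigenvalues of $\tilde M$ have moduli in $[\frac12,1]$.

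Decompose the Lie algebra of $G_0$ according to the modulus $\mu$ of the eigenvalues of conjugation by $\tilde M$. An element $Z$ of a given component multiplies moduli by $\mu$. There are three cases.

- If $\mu\le1$, then $Z$ preserves $E$.
- If $1<\mu<2$, then $Z\theta_1=0$ and $Z\theta_2\in E$.
- If $\mu\ge2$, then $Z^2=0$ on affine functions. Its orbits in $\mathcal K$ are points or lines, so $Z=0$.

Since $\hat{\mathfrak g}\theta=\mathbb R^d$, condition (iii) follows. This contradicts Proposition 4. Hence $L$ is a hyperplane and $\Omega$ is a halfspace.

### 4.4 Proof of Theorem 1(a), (b) and Corollary 2

Choose a basis $\eta_i$ of $L$ that is orthonormal for the Hessian of $q$ at $e_d$. Use the new coordinates $u_i=\eta_i\cdot x-\partial_{\eta_i}q(e_d)$. Then (2) becomes
$$\rho\{v+\xi\cdot u-|\xi|^2/2\ge v_s\}=s\qquad(\xi\in\mathbb R^{d-1},\ s>0). \tag{7}$$
If $\tau<0$, this forces $V+|U|^2/2\le-1/\tau$ almost surely. By (6), $E|U|^2=(d-1)/(1-\tau)$, while $EV=1/(1-\tau)$. Taking expectations gives $\tau\ge-2/(d-1)$.

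Each law in (a) and (b) extends, by the same formula, to a measure on $\mathbb R^d$. That measure is invariant under the maps
$$(u,v)\mapsto(u-\xi,\ v+\xi\cdot u-|\xi|^2/2),$$
and its $v$-margin is given by (1). It therefore satisfies (7). By Lemma 6, it agrees with $\rho$ on $H_+$. This proves (a) and (b).

The hypotheses of Corollary 2 force $\tau=0$. Choose normalizing maps $A_p$ for $H(\beta_0,p)$, put $B_p=A_p^\sharp$, and let $J_\xi=\{v+\xi\cdot u\ge|\xi|^2/2\}$. By Proposition 3, $A_pJ_\xi$ differs from $H(\beta_p(\xi),p)$ by mass $o(p)$, and $\rho_p$ converges weakly to $\rho$ on $J_\xi$. The first limit is therefore
$$\rho(J_\xi\cap J_{\xi'})=E\min\big(e^{\xi\cdot U-|\xi|^2/2},\,e^{\xi'\cdot U-|\xi'|^2/2}\big)=2\{1-\Phi(|\xi-\xi'|/2)\}.$$
The measures $P(A_p^{-1}X\in\cdot\,,Y>y_p)/p$ are dominated by $\rho_p$. A subsequence converges vaguely to some $k\rho$ with $0\le k\le1$, and it is tight on every $J_\xi$. This gives the second limit. ∎

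## 5 Heavy Tails

In this section $\tau>0$ and $\alpha=1/\tau$.

### 5.1 The Symmetries Are Linear

Let $Q(\beta,p)$ be the threshold of $H(\beta,p)$, and put $\Delta(\beta,p)=Q(\beta,p/2)-Q(\beta,p)$. By (S) and (1),
$$\Delta(\beta,p/2)/\Delta(\beta,p)\to2^\tau\qquad\text{as }(\beta,p)\to(\beta_0,0).$$
This ratio exceeds a constant greater than one on some neighborhood $|\beta-\beta_0|\le\delta$, $p\le p_0$. Hence $\beta_0\cdot X$ is unbounded above, and $Q(\beta,p)\to\infty$. Writing $Q(\beta,p)$ as $O(1)+\sum_{j\ge1,\,2^jp\le p_0}\Delta(\beta,2^jp)$, dominated convergence gives $Q/\Delta\to1/(2^\tau-1)$.

Equivalently, for every normalizing sequence, the $v$-coordinate of $A_n^{-1}(0)$ tends to $-1/\tau$. Applying this to $A_ng$ gives
$$\theta\cdot A_n^{-1}(0)\to q(\theta)-a(\theta)/\tau\qquad(\theta\in\Omega).$$
Since $\Omega$ is open, $A_n^{-1}(0)$ converges to a point $o$. Replace $x$ by $\tau(x-o)$. Then $H_+=\{x_d\ge1\}$ and
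$$\rho\{\theta\cdot x\ge t\}=\{a(\theta)/t\}^\alpha\qquad(\theta\in\Omega,\ t>0). \tag{8}$$

Let $D$ be the convex hull of $\Omega$, and let $\mathcal B_t$ be the convex hull of $\{\theta\in\Omega:a(\theta)<t\}$. The open sets $\mathcal B_t$ increase to $D$.

*No $\mathcal B_t$ contains a line.* By Carathéodory's theorem and (8), $\rho\{\theta\cdot x\ge r\}\le(d+1)(t/r)^\alpha$ for $\theta\in\mathcal B_t$. If $\mathcal B_t$ contained a line, it would contain a parallel line $\theta+s\eta$ through a point $\theta\in\Omega$. Letting $s\to\pm\infty$ would give $\eta\cdot x=0$ almost everywhere on $\{\theta\cdot x>0\}$. This contradicts fullness.

### 5.2 Passing to an Algebraic Group

We use three standard facts about real linear algebraic groups (see Borel, 1991).

- Their Lie algebras contain the real-diagonalizable part of the Jordan decomposition of each element.
- If the Lie algebra has no nonzero real-diagonalizable element, the identity component is the product of a compact group and a normal unipotent group.
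- Orbits of unipotent groups in affine space are closed.

Let $\Gamma$ be the identity component of the real Zariski closure of $\hat G$. It normalizes $\hat{\mathfrak g}$, so it permutes the open orbits of $\hat G$. Being connected, it preserves $\Omega$.

For each $Z\in\hat{\mathfrak g}$, the derivative of $\log a$ along the field $Z\theta$ is constant. These fields span $\mathbb R^d$, so $d\log a$ is a rational form. Invariance of a rational form is an algebraic condition. Hence
$$a\circ N=m(N)\,a\qquad(N\in\Gamma)$$
for a positive character $m$. By Lemma 5(a), the stabilizer $K'$ of $e_d$ in $\Gamma$ is compact. Since $\Gamma=\hat GK'$, Proposition 4 applies to $\Gamma$.

Put $L=\{\eta:D+\eta=D\}$. For $\theta\in\Omega$, let $\Gamma_\theta$ be the stabilizer of the fiber $\theta+L$.

*The Lie algebra of $\Gamma_\theta$ has no nonzero real-diagonalizable element.* Suppose $Z$ is one. Choose its sign so that $M=e^Z$ has $m(M)\le1$. The component $\theta_1$ of $\theta$ in $\ker Z$ lies in $\theta+L\subset D$. Thus $w\cdot\theta_1>0$, and $\theta_1\in\mathcal B_t$ for some $t$. By Lemma 5(a), the positive powers of $M$ are bounded. Conditions (i) and (ii) of Proposition 4 follow.

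If $[Z,Z']=\mu Z'$ with $\mu>0$, then $Z'$ is nilpotent, $Z'\theta_1=0$ and $m(e^{sZ'})=1$. Lemma 5(a) then forces $Z'=0$. So the whole Lie algebra of $\Gamma$ preserves $E$, and (iii) holds. This is a contradiction.

The identity component of $\Gamma_\theta$ is therefore the product of a compact group and a unipotent group $\mathcal U$. Its orbit through $\theta$ is both open and closed in the fiber, so $\theta+L\subset\Omega$. The compact factor fixes a point of the fiber, so $\mathcal U$ is transitive on it. The action of $\mathcal U$ is free because stabilizers are compact.

Take a basis $Z_i$ of the Lie algebra of $\mathcal U$. The determinant of the vectors $Z_i\theta'$ in $L$ is $\mathcal U$-invariant, so it is a nonzero constant on the fiber. The derivatives of $\log a$ along these fields are constant too. By Cramer's rule, **$\log a$ is a polynomial on the fiber.**

### 5.3 The Cone Is a Halfspace

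Suppose $\dim(\mathbb R^d/L)\ge2$. Apply Lemma 5(b) to $D/L$, and take the real-diagonalizable part of the resulting element. Lifting its eigenvectors gives a diagonalizable $M\in\Gamma$ with positive eigenvalues, and $\theta=\theta_1+\theta_2\in\Omega$, such that
$$M\theta_1=\theta_1,\qquad M\theta_2=\theta_2/2,\qquad w\cdot\theta_1>0 .$$
The open sector spanned by $\theta_1$ and $\theta_2$ lies in $\Omega$.

By Lemma 5(a), $M$ has no eigenvalue above one on $\mathbb R^d/L$. Suppose $M\eta=\lambda\eta$ with $0\ne\eta\in L$ and $\lambda>1$. Then
$$2\theta\pm\lambda^k\eta=M^k(\theta\pm\eta)+\{\theta_1+(2-2^{-k})\theta_2\}.$$
By (8) and a union bound, $a(2\theta\pm\lambda^k\eta)\le C^{k+1}$. The polynomial $s\mapsto\log a(2\theta+s\eta)$ is therefore bounded above. This puts a line in some $\mathcal B_t$, which is impossible. So no eigenvalue of $M$ exceeds one.

Now let $Z\in\operatorname{Lie}\Gamma$ satisfy $MZM^{-1}=\mu Z$. If $\mu\le1$, then $Z$ preserves $E$. If $\mu>1$ and $\mu\ne2$, then $Z\theta\in E$. If $\mu=2$, then $Z^2\theta=0$ and $a$ is constant on $e^{sZ}\theta=\theta+sZ\theta$, so $Z\theta=0$. Thus (i), (ii) and (iii) hold, a contradiction.

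We conclude that $\Omega=D=\{w>0\}$.

### 5.4 Proof of Theorem 1(c)

The unipotent group $\mathcal U$ is transitive on $e_d+L$ and fixes some nonzero $\eta\in L$. Hence $\partial_\eta\log a$ is constant on $e_d+L$. It is nonzero because no $\mathcal B_t$ contains a line. After rescaling $\eta$, we have
$$a(s\eta+\xi+e_d)^\alpha=e^{s+\phi(\xi)},\qquad\phi(0)=0,$$
for $\xi$ in a complement of $\eta$ in $L$. Letting $s\to-\infty$ in (8) shows that $x_0:=\eta\cdot x$ is positive almost everywhere.

Use coordinates $x=(x_0,x',x_d)$ dual to this decomposition. Let $\tilde\rho$ be the image of $\rho$ under the projective map
$$(z,y,r)=(x',x_d,1)/x_0 .$$
Then (8) becomes
$$\tilde\rho\{s+\xi\cdot z+y-tr\ge0\}=t^{-\alpha}e^{s+\phi(\xi)}\qquad(t>0). \tag{9}$$
These tails are exponential, so Lemma 6 applies. With $k=2$ and $f=\dot\xi\cdot(z-\nabla\phi(\xi))$, it shows that the Hessian of $\phi$ is positive definite, because $W$ is full.

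The group $\mathcal U$ preserves this Hessian and acts with determinant one on $L/\mathbb R\eta$. Thus $\phi$ has constant Hessian determinant and is quadratic. A linear change of $x'$, which may add multiples of $x_0$, makes $\phi(\xi)=|\xi|^2/2$.

The measure with density proportional to $\varphi(z)e^{-y}r^{\alpha-1}$ on $\{r>0\}$ also satisfies (9), when suitably scaled. By Lemma 6, it equals $\tilde\rho$ on the image $\{y\ge r\}$ of $H_+$. On that set the variables $R=y/r$, $S=y$ and $N=z$ are independent with the stated laws, and
$$x=(R/S,\ RN/S,\ R).$$
This proves (c). ∎

## 6 Examples

### 6.1 Every Law Occurs

The standard normal law gives (a). The densities proportional to $(1-|x|^2)_+^\kappa$ with $\kappa>-1$, and the uniform law on the sphere, give (b). Condition (S) for these examples is in Balkema and Embrechts (2007). Condition (I) follows from Gaussian asymptotic independence in the first case. In the others, it holds because small caps with separated directions are disjoint.

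For (c), let $N$ be standard normal in $\mathbb R^{d-1}$, and let $\Lambda-1$ be an independent exponential variable with rate $\kappa$. Put
$$X=e^\Lambda(1,T),\qquad T=N/\sqrt\Lambda .$$
Take $\beta_0\propto(-b,0,\dots,0,1)$ with $b>0$, and put $\alpha=\kappa+b^2/2$. Every $\alpha>0$ can be obtained.

By rotational invariance of $N$, it suffices to consider the halfspaces $\{T_{d-1}\ge b_n+t_ne^{-\Lambda}\}$ with $b_n\to b$ and $t_n\to\infty$. Choose $\lambda_n\to\infty$ with $b_n\lambda_nt_ne^{-\lambda_n}=1$, and set
$$r=e^{\lambda_n-\Lambda},\qquad y=b_n\lambda_n(T_{d-1}-b_n),\qquad z=\sqrt{\lambda_n}\,(T_1,\dots,T_{d-2}).$$
Then $(1,z,y)/r$ is a linear function of $X$, and the halfspace is $\{y\ge r\}$.

Write $\omega=\Lambda/\lambda_n=1-(\log r)/\lambda_n$. The density of $(r,y)$ is proportional to
$$r^{\kappa+b_n^2/2-1}\,\omega^{1/2}\exp\{-\omega y-\omega y^2/(2b_n^2\lambda_n)\},$$
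and $z$ is conditionally normal with covariance $I/\omega$. The displayed function tends to $r^{\alpha-1}e^{-y}$, with domination on $\{y\ge r,\ \omega\ge\frac12\}$. When $\omega<\frac12$, the event $y\ge r$ requires $N_{d-1}\ge e^{\lambda_n/2}/(b_n\lambda_n)$. This is negligible, since the halfspace has mass at least $e^{-C\lambda_n}$. So (S) holds with limit (c).

For (I), take halfspaces of the same mass that contain a fixed fraction of these ones. In the coordinates $(1,z,y)/r$, their limit points are halfspaces of positive and finite limiting measure. Such a halfspace has a positive coefficient on $y/r$, because $e^{-y}$ is not integrable at $-\infty$. That coordinate is scaled by $\lambda_n$, while the others are scaled by at most $\sqrt{\lambda_n}$. The original directions therefore tend to $\beta_0$.

### 6.2 Both Conditions Are Needed

Let $X=(U,V)$, where $V$ is exponential and $U$ is independent with any compactly supported density. Then (S) holds at $e_d$, and the limit is the law of $(U,V)$. Without (I), the residual is thus essentially arbitrary.

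Next let $X$ be uniform on $\{\sum_ix_i^4\le1\}$. This body is smooth and strictly convex, so (I) holds. Along the fixed direction $e_d$, the limit is affinely equivalent to the uniform law on $\{0\le v\le1-\sum_iu_i^4\}$, which is not in Theorem 1. Condition (S) therefore cannot be weakened to convergence along one direction.

## 7 Summary and Discussion

We have classified the conditional limit laws that are stable under perturbation of an isolated linear combination. In the Gumbel case, the Gaussian residual that is often assumed for convenience is the only possibility. For the procedure of Russell et al. (2015), this identifies the local form of the objective without assuming a Gaussian copula. It also suggests a diagnostic. If (I) holds and the residuals remain non-Gaussian at high thresholds, the limit cannot be stable under changes in the coefficients.

Some limitations should be noted. The results are asymptotic and give no rate. They concern the law of the covariates given that $\beta\cdot X$ is large, and they do not justify using $\Phi$ for the marginal tail of $\beta\cdot X$. We have also not treated the mixed case, in which $\beta_0$ is isolated under some perturbations but remains tail dependent under others.

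## Supplementary Materials: Proof of Proposition 3

Write $H^\circ=\{v>0\}$. By (1), $W(H^\circ)=1$. Call $(g,c)$ a *local symmetry* if $g$ is an affine bijection, $c>0$, and $c\,gW=W$ on $H^\circ\cap gH^\circ$. Local symmetries are preserved by limits and by right multiplication by $K$. A local symmetry with $gH_+=H_+$ has $c=1$ and $g\in K$.

**The group.** Let $\mathfrak g$ consist of the pairs $(Z,\kappa)$, with $Z$ an affine vector field and $\kappa\in\mathbb R$, such that
$$\int(Zf+\kappa f)\,dW=0\qquad\text{for all }f\in C_c^\infty(H^\circ).$$
This is a Lie algebra. Let $G$ be the corresponding connected group of pairs $(g,c)$. For $(Z,\kappa)\in\mathfrak g$, the quantity $e^{\kappa t}\int f\circ e^{tZ}\,dW$ is constant as long as the support of $f\circ e^{tZ}$ stays in $H^\circ$.

Every local symmetry near the identity is the exponential of a small element of $\mathfrak g$. We use Cartan's argument for closed subgroups. If the claim fails, there are local symmetries $\exp(Z_k')\exp(Z_k)$ with $Z_k\to0$ in $\mathfrak g$ and $0\ne Z_k'\to0$ in a fixed complement of $\mathfrak g$. For each test function $f$, both this product and $\exp Z_k$ eventually leave its integral unchanged. Hence so does $\exp Z_k'$. Dividing by $|Z_k'|$ and passing to a limit gives a unit vector in both $\mathfrak g$ and its complement, which is impossible.

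Suppose $h,h'\in G$ are near the identity and $hH_+=h'H_+$. Then $h^{-1}h'$ is the exponential of an element of $\mathfrak g$ whose flow preserves $H_+$. It therefore lies in $K$ and has multiplier one.

**Nearby halfspaces.** Let $A_n$ be normalizing, with $p_n=\pi(A_nH_+)$ and $\rho_n$ as in Section 3.1. Let $\ell_n\to\ell$ be affine functions, where $\ell$ lies in a small neighborhood of $v$ that will depend only on $W$ and $\varepsilon$. Put
$$J_n(r)=\{(1-r)v+r\ell_n\ge0\},\qquad f_n(r)=\rho_n\{J_n(r)\,\triangle\,H_+\}.$$
The function $f_n$ is continuous and $f_n(0)=0$. Let $r_n$ be the first $r\in[0,1]$ with $f_n(r)=\varepsilon$, or $r_n=1$ if there is none.

The directions of $A_nH_+$ and $A_nJ_n(r_n)$ have $\chi_{p_n}\ge1-2\varepsilon$. By (I), the latter directions tend to $\beta_0$. By (S), $A_nJ_n(r_n)=A_n'H_+$ for a normalizing sequence $A_n'$.

The two conditional laws differ by at most $2\varepsilon$ in total variation. Convergence of types gives, along a subsequence,
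$$A_n^{-1}A_n'\to g\in\mathcal Q,\qquad \rho_n\{J_n(r_n)\}\to c\in[1-\varepsilon,1+\varepsilon].$$
The pair $(g,c)$ is a local symmetry. By the portmanteau theorem,
$$\limsup_n f_n(r_n)\le W(H_+\setminus gH^\circ)+c\,W(H_+\setminus g^{-1}H^\circ). \tag{10}$$

As $\ell\to v$, the halfspace $gH_+$ tends to $H_+$. Since $\mathcal Q$ is compact, all limit points of such pairs $(g,c)$ lie in $K\times\{1\}$. For $\ell$ close enough to $v$, we can therefore write $g=h'k$, where $k\in K$ and $(h',c)$ is a local symmetry as near the identity as we wish. In particular $(h',c)\in G$, and the right side of (10) is below $\varepsilon$. Hence $r_n=1$ eventually and $h'H_+=\{\ell\ge0\}$. This proves that $GH_+$ is open.

Finally, let $h\in G$ be near the identity, let $h_n\to h$, and take $\ell_n=v\circ h_n^{-1}$. Along the subsequence above,
$$(A_nh_n)^{-1}A_n'\to h^{-1}h'k\in K.$$
Thus $A_nh_n$ is normalizing along it, and the mass ratio tends to the multiplier of $h$. Every subsequence has a further subsequence of this kind, so the conclusion holds for the whole sequence. Every element of $G$ is a finite product of elements near the identity, so it holds for all $h\in G$. Being a limit of mass ratios, the multiplier is determined by the affine map, which defines $c$. ∎

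## References

Balkema, G. (2006). Cylinder symmetric measures with the tail property. *Publ. Inst. Math. (Beograd)* 80(94), 7–27.

Balkema, A. A. and de Haan, L. (1974). Residual life time at great age. *Ann. Probab.* 2, 792–804.

Balkema, G. and Embrechts, P. (2007). *High Risk Scenarios and Extremes: A Geometric Approach.* European Mathematical Society.

Balkema, A. A., Klüppelberg, C. and Resnick, S. I. (1999). Limit laws for exponential families. *Bernoulli* 5, 951–968.

Billingsley, P. (1966). Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete* 5, 175–179.

Bobbia, B. and Stoev, S. (2026). On the optimal prediction of extreme events. arXiv:2606.26270.

Borel, A. (1991). *Linear Algebraic Groups*, 2nd ed. Springer.

Das, B. and Resnick, S. I. (2011). Conditioning on an extreme component: model consistency with regular variation on cones. *Bernoulli* 17, 226–252.

Engelke, S. and Kabluchko, Z. (2015). A characterization of the normal distribution using stationary max-stable processes. arXiv:1508.04266.

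Heffernan, J. E. and Resnick, S. I. (2007). Limit laws for random vectors with an extreme component. *Ann. Appl. Probab.* 17, 537–571.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. *J. R. Stat. Soc. B* 66, 497–546.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Ishi, H. and Kołodziejek, B. (2016). Characterization of the Riesz exponential family on homogeneous cones. arXiv:1605.03896.

Kaplan, J. L. and Yorke, J. A. (1979). Nonassociative, real algebras and quadratic differential equations. *Nonlinear Anal.* 3, 49–51.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

Pogorelov, A. V. (1972). On the improper convex affine hyperspheres. *Geom. Dedicata* 1, 33–46.

Russell, B. T., Cooley, D. S., Porter, W. C., Reich, B. J. and Heald, C. L. (2015). Data mining to investigate the meteorological drivers for extreme ground level ozone events. arXiv:1504.08080.

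Shima, H. (1980). Homogeneous Hessian manifolds. *Ann. Inst. Fourier* 30(3), 91–128.

Vinberg, E. B. (1963). The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.* 12, 340–403.
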